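# ON THE VOLUME OF STABLE SOLUTION PATHS IN QUASICONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite problems in $E^n$, $n\ge2$, with continuous strictly quasiconvex data, one scalar parameter on the right-hand side, Slater's condition and unique optimal solutions. Such a problem is stable, so its solutions trace a continuous path. We characterize the injective paths that occur. A path can fill all but $\varepsilon$ of the volume of a cube, even for $C^\infty$ data, whereas it has volume zero if the objective or the constraints are convex. With continuous data, a path of positive volume can have modulus of continuity $O(\exp(-(\log 1/h)^\beta))$ for every $\beta<1/2$, but not for $\beta=1/2$.

**Key words and phrases:** Parametric semi-infinite optimization, stability, solution path, Osgood curve

## 1. INTRODUCTION

Let the parametric semi-infinite problem

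$$(P_\theta):\qquad \inf f(x)\quad\text{subject to}\quad g_t(x)\le\theta,\quad t\in T,$$

be given, with $x\in E^n$, $n\ge 2$, and $\theta\in[0,1]$. We call it *regular* if:

1. $T$ is a compact metric space;
2. $f$ and $(x,t)\mapsto g_t(x)$ are continuous;
3. $f$ and all $g_t$ are quasiconvex and strictly quasiconvex on $E^n$;
4. some $x_0$ satisfies $g_t(x_0)<0$ for all $t\in T$ (Slater's condition);
5. each $(P_\theta)$ has exactly one optimal solution $s(\theta)$.

As in [1], strict quasiconvexity of $f$ means that $f(x)<f(x')$ implies $f(z)<f(x')$ for all $z$ strictly between $x$ and $x'$. We call $f$ *rotund* if $f(z)<\max\{f(x),f(x')\}$ for all such $z$ whenever $x\ne x'$. Rotund functions satisfy condition 3. We write $g=\max_t g_t$ and $X(\theta)=\{g\le\theta\}$.

By Theorems 1 and 2 of Dugošija [1], a regular problem is stable at every $\theta_0$ in the sense of Eremin and Astafiev [2]: solutions taken along $\theta_k\to\theta_0$ form a bounded sequence whose accumulation points solve $(P_{\theta_0})$. Hence $s$ is continuous. We call it the *solution path*.

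This paper asks what such a path can look like. In particular, can a randomly chosen point of $E^n$ be, with positive probability, the solution for some value of the single parameter? For convex problems it cannot. We show that for regular problems the probability can be arbitrarily close to one, and we find the critical rate of stability that excludes this.

REMARK. Suppose $s(\theta)=s(\theta')$ with $\theta<\theta'$. This point is interior to $X(\theta')$, so it is a local, and therefore a global, minimizer of $f$. Then $s$ is constant on $[\theta,1]$. Thus every solution path is injective on an interval $[0,\theta^*]$ and constant on $[\theta^*,1]$. After rescaling the parameter, only injective paths need be considered.

Two more definitions will be used. Let $\Theta\subset[0,1]$ be compact, with at least two points. A continuous map $s:\Theta\to E^n$ is *separated* if there is a compact set $Z\subset\Theta\times E^n$, projecting onto $\Theta$, such that

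$$\operatorname{sgn}\langle a,s(\tau)-s(\theta)\rangle=\operatorname{sgn}(\tau-\theta)\qquad\text{for all }(\theta,a)\in Z,\ \tau\in\Theta. \tag{1}$$

So through each point of the path passes a hyperplane which strictly separates the earlier points from the later ones. A separated map is injective, and

$$\langle a,e\rangle>0\quad\text{for all }(\theta,a)\in Z,\qquad\text{where } e=s(\max\Theta)-s(\min\Theta). \tag{2}$$

For $0<\beta,c\le1$ put

$$\omega_{\beta,c}(h)=\exp\big(-c\,(1+\log(1/h))^\beta\big),\quad 0<h\le1,\qquad \omega_{\beta,c}(0)=0 .$$

This function increases, and $\omega_{\beta,c}(h)/h$ does not increase. The value $\beta=1$ gives Hölder moduli.

## 2. CONDITIONS FOR A CURVE TO BE A SOLUTION PATH

THEOREM 1. *A continuous injective map $s:[0,1]\to E^n$ is the solution path of a regular problem if and only if it is separated. In that case the problem can be chosen so that $f$ and $g$ are rotund with bounded sublevel sets, $\min f<-1$, and $g(s(\theta))=-f(s(\theta))=\theta$ for all $\theta$.*

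PROOF. *Necessity.* By uniqueness and injectivity, $v(\theta)=f(s(\theta))$ is strictly decreasing. So $s(\theta)\notin X(\tau)$ for $\tau<\theta$. This gives $g(s(\theta))=\theta$ for $\theta>0$, and by continuity for $\theta=0$.

Let $\theta<1$. The open convex set $U=\{f<v(\theta)\}$ misses $X(\theta)$ and has $s(\theta)$ in its closure. Hence there is a unit vector $a(\theta)$ such that $\langle a(\theta),x-s(\theta)\rangle$ is nonpositive on $X(\theta)$ and nonnegative on $U$.

Fix $\delta>0$. By uniform continuity near the path there is $r>0$, independent of $\theta$, such that the ball of radius $r$ about $s(\tau)$ lies in $X(\theta)$ if $\tau\le\theta-\delta$, and in $U$ if $\tau\ge\theta+\delta$. Therefore

$$\operatorname{sgn}(\tau-\theta)\,\langle a(\theta),s(\tau)-s(\theta)\rangle\ge r\qquad\text{for }|\tau-\theta|\ge\delta .$$

So (1) holds for the closure $Z$ of the set of pairs $(\theta,a(\theta))$.

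*Sufficiency.* Normalize $|a|=1$ on $Z$. By (2), $\langle a,e\rangle\ge c_0|e|$ on $Z$ for some $c_0>0$. For $r>0$ let $\kappa(r)$ be the least of $1$ and the numbers $|\langle a,s(\tau)-s(\theta)\rangle|$ with $(\theta,a)\in Z$ and $|s(\tau)-s(\theta)|\ge r$. It is nondecreasing, and positive by compactness. Put

$$\sigma(r)=c_1\int_0^r\kappa(z)\frac{z}{1+z}\,dz .$$

Then $x\mapsto\sigma(|x|)$ is strictly convex. For small $c_1>0$ it is $c_0/2$-Lipschitz, and $\sigma(r)\le\kappa(r)/2$ for $0<r\le\operatorname{diam}s([0,1])$. For $t=(\theta,a)\in Z$ define the strictly convex functions

$$\varphi_t^\pm(x)=\pm\langle a,x-s(\theta)\rangle+\sigma(|x-s(\theta)|).$$

The pairs $\big(\varphi^\pm_t(s(\tau)),\,\pm(\tau-\theta)\big)$ form a compact set $Q\subset(-R,R)\times\mathbb R$ for some $R$. The two coordinates of each pair have the same sign.

We need an increasing homeomorphism $\rho$ of $\mathbb R$ with $\rho(0)=0$ and $\rho(p)\le q$ for all $(p,q)\in Q$. Let

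$$m(p)=\min\big(\{q:(p',q)\in Q,\ p'\ge p\}\cup\{1\}\big).$$

This function is nondecreasing, is positive for $p>0$, and tends to $m(0)=0$ as $p\uparrow0$. So we may take $\rho(p)=R^{-1}\int_0^pm(z)\,dz$ for $p\ge0$, and $\rho(p)=p+\int_1^2m(zp)\,dz$ for $p<0$.

Now let $T=Z$ and

$$g_t(x)=\theta+\rho(\varphi^+_t(x))\quad\text{for }t=(\theta,a),\qquad f(x)=\max_{t=(\theta,a)\in Z}\big[-\theta+\rho(\varphi^-_t(x))\big].$$

Each $g_t$ is rotund. So are $f$ and $g$, being attained maxima of rotund functions. The choice of $\rho$ gives $g(s(\tau))=\tau$ and $f(s(\tau))=-\tau$.

Let $x\in X(\theta)$ and $t=(\theta,a)\in Z$. Then $\varphi_t^+(x)\le0$, so

$$f(x)\ge-\theta+\rho\big(2\sigma(|x-s(\theta)|)\big).$$

Thus $s(\theta)$ is the only solution of $(P_\theta)$.

As $\lambda\to+\infty$, both $g(-\lambda e)$ and $f(\lambda e)$ tend to $-\infty$. So Slater's condition holds and $f$ takes values below $-1$. Finally, for a large $R'$, add the constraint $|x|^2-R'\le\theta$ and replace $f$ by $\max\{f,|x|^2-R'\}$. This preserves the properties already obtained and makes the sublevel sets bounded. ∎

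The next lemma lets us work with totally disconnected parameter sets.

LEMMA 1. *Let $s:\Theta\to E^n$ be separated. Extend it to $\operatorname{conv}\Theta$ affinely on each complementary interval. The extension is separated. If $s$ has modulus of continuity $C\omega_{\beta,c}$, the extension has modulus $3C\omega_{\beta,c}$.*

PROOF. Replace each fibre of $Z$ by its convex hull. The set $Z$ remains compact, and (1) holds for its elements along the whole extended path.

For each complementary interval $(\theta_1,\theta_2)$ choose $(\theta_i,a_i)\in Z$, and put $\ell_i(x)=\langle a_i,x-s(\theta_i)\rangle$. For $\theta_1<\theta<\theta_2$ we have $\ell_1(s(\theta))>0>\ell_2(s(\theta))$. So a unique convex combination of $\ell_1$ and $\ell_2$, with positive weights, vanishes at $s(\theta)$. It is negative at $s(\tau)$ for $\tau\le\theta_1$, positive for $\tau\ge\theta_2$, and affine in $\tau$ in between. Hence its gradient $a$ satisfies (1).

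Adjoin all these pairs $(\theta,a)$ to $Z$. They depend continuously on $\theta$ in each closed interval $[\theta_1,\theta_2]$. A limit of pairs from shrinking intervals belongs to the convex hull of a fibre of $Z$. So the enlarged set is compact.

On each complementary interval the modulus $C\omega_{\beta,c}$ persists, because $\omega_{\beta,c}(h)/h$ does not increase. A general increment splits into at most three, each within one such interval or between points of $\Theta$. ∎

## 3. CONDITIONS FOR POSITIVE AND FOR ZERO VOLUME

In the first two theorems of this section, $\mu$ may be the uniform distribution on a cube.

THEOREM 2. *Let $\mu$ be a Borel probability measure on $E^n$ and let $\varepsilon>0$. There is a regular problem whose solution path satisfies $\mu(s([0,1]))>1-\varepsilon$ and, for every $\beta\in(0,1/2)$,*

$$|s(\theta)-s(\tau)|\le C_\beta\,\omega_{\beta,1}(|\theta-\tau|),\qquad\theta,\tau\in[0,1].$$

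PROOF. We cut a prism repeatedly into thin wedges and remove their sharp edges. Each step shortens the pieces by a fraction $\eta$ but loses only a fraction $O(\eta^2)$ of the volume.

*Cells.* Write $x=(u,y)\in E^{n-1}\times\mathbb R$. A *cell* is a set

$$C=\{(u,y):u\in B,\ p(u)\le y\le p(u)+w(u)\},$$

where $B\subset E^{n-1}$ is a simplex with nonempty interior, $p$ and $w$ are affine, and $w>0$ on $B$. Its *leaves* are the affine functions $p+zw$, $0\le z\le1$. Its *height* is $H=\max_Bw$.

Start with a cell $C_0$ of generation $0$ with constant $w$. For a small $\alpha\in(0,1/3]$ put

$$\eta_k=\frac{\alpha}{\sqrt{k+3}\,\log(k+3)},\qquad M_k=\lceil8\eta_k^{-4}\rceil .$$

Let $C$ be a cell of generation $k$, and write $\eta=\eta_k$, $M=M_k$. Let $b_1,\dots,b_n$ be the vertices of $B$ and $\lambda_1,\dots,\lambda_n$ the barycentric coordinates, so that $w=\sum_j w(b_j)\lambda_j$. For $1\le i\le nM$ let $j\equiv i\pmod n$, $1\le j\le n$, and put

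$$d_i=w(b_j)\lambda_j/M,\qquad q_0=p,\qquad q_i=q_{i-1}+d_i .$$

On $B$ we have $p=q_0\le q_1\le\dots\le q_{nM}=p+w$. The $i$-th *child* of $C$ is the cell

$$\{(u,y):u\in B,\ \lambda_j(u)\ge\eta,\ \ q_{i-1}+\eta^2d_i\le y\le q_i-\eta^2d_i\}\subset C.$$

Its base is the image of $B$ under the homothety with centre $b_j$ and ratio $1-\eta$. Its height is at most $H/M$.

*Volume.* The wedges $\{u\in B,\ q_{i-1}\le y\le q_i\}$ tile $C$. Under the uniform distribution on $B$, $\lambda_j$ has mean $1/n$ and density at most $n-1$. So the part $\lambda_j<\eta$ of a wedge has relative volume at most $n(n-1)\eta^2/2$. Trimming the top and the bottom costs a further fraction $2\eta^2$. Altogether the children miss at most a fraction $n^2\eta^2$ of $C$.

Let $A$ be the set of points lying in a cell of every generation. Then

$$\operatorname{vol}(C_0\setminus A)\le n^2\sum_k\eta_k^2\cdot\operatorname{vol}C_0, \tag{3}$$

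and this tends to $0$ with $\alpha$.

*Separation of children.* On $B$, every leaf $\ell$ of the $i$-th child lies between $q_{i-1}$ and $q_i$. Also $\min_Bw\ge\eta H$, since $w$ is constant for $k=0$ and $\min_Bw=\eta_{k-1}H$ for $k\ge1$. Hence $d_{i'}\ge\eta^2H/M$ on the base of the $i'$-th child. For every point $(u,y)$ of that child, with $i'\neq i$, we obtain

$$\operatorname{sgn}(i'-i)\,\big(y-\ell(u)\big)\ge\eta^4H/M. \tag{4}$$

In particular, the children are disjoint. Moreover, $q_0,q_n,q_{2n},\dots$ are leaves of $C$. So every leaf of a child differs on $B$ by at most $H/M$ from some leaf of $C$.

*The limit hyperplanes.* Consider a branch $C_0\supset C_1\supset\cdots$, with data $B_k$, $p_k$, $H_k$. For affine $\varphi$ put $\|\varphi\|_k=\max_{B_k}|\varphi|$. Comparison of the values at the vertices gives

$$\|\varphi\|_k\le\frac{1+\eta_k}{1-\eta_k}\|\varphi\|_{k+1}\le2\|\varphi\|_{k+1}.$$

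Since $H_k\le8^{-k}H_0$, we get $\|p_{k+1}-p_k\|_0\le2^kH_k\le4^{-k}H_0$. So $p_k$ converges to an affine function $p_\infty$, uniformly over all branches, and the slopes of the $p_k$ are uniformly bounded. Consequently

$$\operatorname{diam}C_k=O(\operatorname{diam}B_k+H_k)=O(e^{-k\eta_k}). \tag{5}$$

The branch therefore shrinks to one point of $A$, and this point lies on the graph of $p_\infty$.

For $l>k$, each leaf of $C_{l+1}$ is within $2^{l-k}H_l/M_l$ of a leaf of $C_l$ in the norm $\|\cdot\|_k$. Hence, in this norm, the distance from $p_\infty$ to the set of leaves of $C_{k+1}$ is at most

$$\sum_{l>k}2^{l-k}\frac{H_l}{M_l}\le\frac{H_k}{M_k}\sum_{i\ge1}\Big(\frac2{M_k}\Big)^i\le\frac{\eta_k^4}{2}\cdot\frac{H_k}{M_k}.$$

By (4), the children of $C_k$ preceding $C_{k+1}$ lie strictly below the graph of $p_\infty$. Those following $C_{k+1}$ lie strictly above it.

*The parameter.* Assign $[0,1]$ to $C_0$. Cut the interval of a cell of generation $k$ into $2nM_k-1$ equal closed parts, and assign the odd-numbered parts to its children in order. This defines a Cantor set $\Theta_0$ containing $0$ and $1$, and a continuous bijection $s:\Theta_0\to A$. The vector $(-\nabla p_\infty,1)$ depends continuously on $\theta\in\Theta_0$ and satisfies (1). So $s$ is separated.

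The intervals of generation $k$ have a common length $L_k$ and mutual distances at least $L_k$. We have $\log(1/L_{k+1})=O(k\log k)$. If $L_{k+1}\le|\theta-\tau|<L_k$, then $s(\theta)$ and $s(\tau)$ lie in one cell of generation $k$. Since $k\eta_k\sim\alpha\sqrt k/\log k$, estimate (5) gives the required modulus on $\Theta_0$ for every $\beta<1/2$. By Lemma 1 and Theorem 1, $s$ extends to a solution path with the same moduli, up to a factor $3$.

*The measure $\mu$.* Take a ball $D$ centred at $0$ with $\mu(D)>1-\varepsilon/2$, and take $C_0\supset2D$. By (3) we may assume $\operatorname{vol}(C_0\setminus A)\le(\varepsilon/2)\operatorname{vol}D$. Fubini's theorem gives

$$\int_D\mu\big(D\setminus(A-z)\big)\,dz\le\operatorname{vol}(C_0\setminus A).$$

So $\mu(A-z)>1-\varepsilon$ for some $z\in D$. Translating the problem by $-z$ finishes the proof. ∎

The data can also be made smooth. In that case we claim no modulus of continuity.

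THEOREM 3. *For every $\mu$ and $\varepsilon$ as in Theorem 2 there is a regular problem with a single constraint, with $f$ and $g$ rotund and of class $C^\infty$, such that $\mu(s([0,1]))>1-\varepsilon$.*

The proof rests on a smoothing which keeps a prescribed nowhere dense family of sublevel sets.

LEMMA 2. *Let $G:E^n\to\mathbb R$ be continuous and rotund, with bounded sublevel sets. Let $D\subset(\min G,\infty)$ be nonempty, compact and nowhere dense. Then there are a rotund $C^\infty$ function $\tilde G$ with bounded sublevel sets and a strictly increasing $\kappa:D\to(\min\tilde G,\infty)$ such that $\{\tilde G\le\kappa(c)\}=\{G\le c\}$ for all $c\in D$.*

PROOF. Let $(c_1,c_2)$ be a component of $(\min G,\infty)\setminus D$. Put $K=\{G\le c_1\}$ and $\Omega=\{G<c_2\}$, and call $\Omega\setminus K$ a *shell*.

Fix a convex $C^\infty$ function $\phi$ on $\mathbb R$ which vanishes on $(-\infty,0]$ and has $\phi'>0$ on $(0,\infty)$. The compact convex set $K$ is an intersection of countably many closed balls, with centres $x_j$ and radii $r_j$. For sufficiently small $\gamma_j>0$ the function

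$$h(x)=\sum_j\gamma_j\,\phi(|x-x_j|^2-r_j^2)$$

is convex and $C^\infty$, vanishes exactly on $K$, and has positive definite Hessian off $K$. If $c_2=\infty$, put $\psi=h$.

If $c_2<\infty$, consider on $\Omega$ the convex $C^\infty$ function

$$b(x)=\int_{|a|=1}\Big(\sup_{z\in\Omega}\langle a,z-x\rangle\Big)^{-n}da .$$

At distance $d$ from $\partial\Omega$, the supremum is $O(d)$ on a spherical cap of radius $d$. So $b\to\infty$ at $\partial\Omega$. Add $\phi(b-\max_Kb)$ to $h$. The function $h$ keeps its properties on $\Omega$, and now has compact sublevel sets there.

Let $\chi$ be $C^\infty$, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. Extended by $1$ outside $\Omega$, each function $\chi(h-j)$ is $C^\infty$ on $E^n$ with bounded derivatives. Put $\psi=\sum_{j\ge0}\delta_j\chi(h-j)$.

Choose the $\delta_j>0$, for all bounded components together, so small that the sum of the corresponding $\psi$ converges uniformly with all derivatives. Let $\tilde G$ be the sum of all the $\psi$. It is $C^\infty$ and has bounded sublevel sets.

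On a shell, $\tilde G$ is a strictly increasing function of the corresponding $h$. On $\{G=c\}$, $c\in D$, it has a constant value $\kappa(c)$. Since $D$ is nowhere dense,

$$G(x)<G(x')\ \text{ implies }\ \tilde G(x)<\tilde G(x'),\quad\text{unless $x$ and $x'$ lie in the same shell.}$$

This proves the assertions about $\kappa$.

It remains to check rotundity. Let $z$ lie strictly between distinct points $x,x'$ with $G(x)\le G(x')$. Then $G(z)<G(x')$. If $z$ and $x'$ are not in the same shell, then $\tilde G(z)<\tilde G(x')$. Otherwise the segment lies in $\Omega$ and $0<h(z)<\max\{h(x),h(x')\}$, so $\tilde G(z)<\max\{\tilde G(x),\tilde G(x')\}$. ∎

PROOF OF THEOREM 3. Take the problem of Theorem 2, with $f$ and $g$ as in Theorem 1. Apply Lemma 2 to $g$ with $D=\Theta_0$, and to $f$ with $D=-\Theta_0$. Normalize $\tilde g$ so that its function $\kappa$ has $\kappa(0)=0$ and $\kappa(1)=1$.

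The problem with data $\tilde f,\tilde g$ is regular, since its feasible sets are compact and $\tilde f$ is rotund. For $\theta\in\Theta_0$, its feasible set at the parameter $\kappa(\theta)$ is $X(\theta)$. This set meets $\{f\le-\theta\}$, which is a sublevel set of $\tilde f$, exactly in $s(\theta)$. So the new path contains $s(\Theta_0)$, whose measure exceeds $1-\varepsilon$. ∎

We now show that the bound $1/2$ in Theorem 2 is exact, even for pointwise estimates.

THEOREM 4. *Let $s$ be the solution path of a regular problem. Let $\Theta'$ be the set of those $\theta$ for which there are $C>0$ and $c\in(0,1]$, depending on $\theta$, such that*

$$|s(\tau)-s(\theta)|\le C\,\omega_{1/2,c}(|\tau-\theta|)\qquad\text{for all }\tau\in[0,1].$$

*Then $s(\Theta')$ has volume zero. In particular, the solutions at which the path is Hölder stable, with any positive exponent, form a set of volume zero.*

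The theorem will be reduced to the following planar statement.

LEMMA 3. *Let $\gamma$ be a separated map of a compact subinterval of $[0,1]$ into $E^2$, with modulus of continuity $\omega=C\omega_{1/2,c}$. Then its image $A$ has area zero.*

PROOF. By (2) we can choose coordinates $(\xi,y)$ in which the separating lines are graphs $y=\ell_\theta(\xi)$, with earlier points below and later points above. In particular, the points of $A$ on any vertical line rise as the parameter increases.

A *gap* over $\xi$ is a component of the complement of $A$ in the vertical line through $\xi$. Put

$$\Gamma(\delta)=\int\sum_{G\text{ gap over }\xi}\min\{|G|,\delta\}\,d\xi,$$

where the integral is over the horizontal projection of $A$. Two gaps over $\xi$ are unbounded, and the others have total length at most $\operatorname{diam}A$. By dominated convergence, $\Gamma(\delta)\to0$ as $\delta\to0$.

Suppose that $A$ has area $m>0$. The measure $\nu(I)=\operatorname{area}\gamma(I)$ has no atoms. Bisect the parameter interval repeatedly into parts of equal $\nu$-measure, so that generation $k$ consists of $2^k$ closed intervals. For such an interval $I$, let $B_I$ be the horizontal projection of $\gamma(I)$, and put

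$$r_I=|B_I|>0,\qquad \delta_I=\nu(I)/r_I\le\operatorname{diam}\gamma(I).$$

For a child $J$ of $I$ put $\eta_J=1-r_J/r_I$.

*Shortening produces gaps.* Let $J=[\theta_1,\theta_2]$ be a child of $I$ with $\eta_J>0$, and let $W=\ell_{\theta_2}-\ell_{\theta_1}$. The set $\gamma(J)$ lies between the two lines, so $W\ge\delta_I/2$ somewhere on $B_I$.

Since $W$ is affine, the part of $B_I$ on which $|W|<\eta_J\delta_I/16$ has length at most $2\eta_Jr_I/7$. Indeed, if this part is nonempty, then $|W'|\ge7\delta_I/(16r_I)$. Hence the set

$$F_J=\{\xi\in B_I\setminus B_J:\ |W(\xi)|\ge\eta_J\delta_I/16\}$$

has measure at least $\eta_Jr_I/2$. Equivalently,

$$\eta_J\,\nu(J)\le\delta_I\,|F_J| . \tag{6}$$

Let $\xi\in F_J$. The points of $A$ over $\xi$ have parameters outside $J$, so each lies below both lines or above both. Thus $\ell_{\theta_1}(\xi)$ and $\ell_{\theta_2}(\xi)$ belong to one gap $G$, and

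$$|G|\ge\eta_J\delta_I/16 . \tag{7}$$

The path passes over $\xi$ at some parameter in $I\setminus J$. The one of these nearest to $J$ gives an endpoint of $G$. So $I$ contains the parameter of an endpoint of $G$, and $J$ does not contain it.

*Summation.* Call an interval of generation $k$ *short* if its length is at most $2^{-k/2}$. The other intervals of that generation have total $\nu$-measure at most $m2^{-k/2}$.

Fix $k_0$ and put $\delta^*=\omega(2^{-k_0/2})$. Declare the short intervals of generation $k_0$ *admissible*. Declare a child $J$ of an admissible interval $I$ admissible if $\eta_J\le1/3$; in that case $\delta_J\le\frac34\delta_I$. So $\delta_I\le\delta^*$ for every admissible $I$.

We claim that, for $0<\eta<1$,

$$\sum\eta_J\,\nu(J)\le\frac{128}{\eta}\,\Gamma(\eta\delta^*), \tag{8}$$

where the sum is over all children $J$ of admissible intervals with $\eta_J\ge\eta$.

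Fix $\xi$, avoiding the countably many abscissae of subdivision points, and fix a gap $G$ over $\xi$. Consider the $J$ in the sum for which $\xi\in F_J$ and the associated gap is $G$. Their parents lie in at most two nested chains, one for each endpoint of $G$. Each member of a chain contributes at most one child for that endpoint.

Along a chain, $\delta_I$ decreases at least geometrically with ratio $3/4$. By (7), every contributing parent has $\delta_I\le\min\{16|G|/\eta,\delta^*\}$. So these $\delta_I$ sum to at most $8\min\{16|G|/\eta,\delta^*\}$. Summing over $G$, integrating over $\xi$ and using (6), we obtain (8).

*Contradiction.* Take $\eta=1/3$ in (8). The inadmissible children of admissible intervals have total measure $O(\Gamma(\delta^*))$, which tends to $0$ as $k_0\to\infty$. So we can fix $k_0$ such that $\nu(P)\ge m/2$, where $P$ is the set of parameters $\theta$, other than subdivision points, whose interval $I_k(\theta)$ of generation $k$ is admissible for all $k\ge k_0$.

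Since $-\log(1-z)\le2z$ on $[0,1/3]$, estimate (8) gives, for $K>k_0$,

$$\Lambda_K:=\int_P\log\frac{r_{I_{k_0}(\theta)}}{r_{I_K(\theta)}}\,d\nu(\theta)\le2mK\eta+\frac{256}{\eta}\,\Gamma(\eta\delta^*).$$

Put $\eta=\zeta/\sqrt K$ with $\zeta>0$ arbitrary. It follows that $\limsup\Lambda_K/\sqrt K\le2m\zeta$. Hence $\Lambda_K=o(\sqrt K)$.

On the other hand, the integrand is nonnegative, and $r_{I_{k_0}}$ has a positive lower bound. For large $K$, the interval $I_K(\theta)$ is short on a subset of $P$ of measure at least $m/4$. On that subset

$$r_{I_K}\le\omega(2^{-K/2})\le C\exp\big(-c\sqrt{(K\log 2)/2}\big).$$

So $\liminf\Lambda_K/\sqrt K>0$, a contradiction. ∎

PROOF OF THEOREM 4. By the Remark and Theorem 1, we may assume that $s$ is separated. The set $\Theta'$ is the union of the compact sets $\Theta_j$, $j=1,2,\dots$, on which the estimate holds with $C=j$ and $c=1/j$.

Suppose that $s(\Theta_j)$ has positive volume. By Fubini's theorem it meets some two-dimensional plane $\Pi$ in a set of positive area. The restriction of $s$ to $\Theta_j\cap s^{-1}(\Pi)$ is separated as a map into $\Pi$, since the vectors $a$ can be projected onto the direction of $\Pi$. It has modulus $j\omega_{1/2,1/j}$. Its extension by Lemma 1 contradicts Lemma 3. ∎

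For convex data the volume vanishes for a simpler reason.

PROPOSITION. *If $f$ or $g$ is convex, or is a nonconstant real analytic function, then the solution path of a regular problem has volume zero.*

PROOF. Let $G$ be the function in question, and let $A$ be the image of the path. By the Remark and the proof of Theorem 1, $G$ is injective on $A$. It is locally Lipschitz and $n\ge2$, so the coarea formula [3] gives

$$\int_A|\nabla G|\,dx=\int_{\mathbb R}\mathcal H^{n-1}(A\cap\{G=c\})\,dc=0 .$$

Thus $\nabla G=0$ almost everywhere on $A$. For convex $G$ this can happen at only one point of $A$, and for nonconstant analytic $G$ only on a null set. ∎

So $C^\infty$ cannot be replaced by analytic in Theorem 3. Nor can the path cover a whole cube, since an arc in $E^n$ is nowhere dense. Three examples further delimit the results.

EXAMPLE 1. Let $\varphi:[0,1]\to E^{n-1}$ be continuous, and put $\gamma(t)=(\varphi(t),t)$ and $H(t)=(t+t^2)/2$. As in the proof of Theorem 1, choose a convex, strictly increasing $\sigma$ with $\sigma(0)=0$, $\sigma'\le1/4$ and $\sigma(|\gamma(t)-\gamma(t')|)\le(t-t')^2/2$. With $x=(u,y)$, consider

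$$(P_\theta):\quad\inf\,-y\quad\text{subject to}\quad H(t)+H'(t)(y-t)+\sigma(|x-\gamma(t)|)\le\theta,\quad t\in[0,1].$$

This problem is convex and satisfies Slater's condition. For $\theta=H(t)$ the point $\gamma(t)$ is feasible, and the $t$-th constraint shows that it is the only solution. So every continuous graph is the path of a convex problem, and the Proposition does not follow from Theorem 4.

EXAMPLE 2. The plane arc $s(\theta)=\big(-|\theta-\tfrac12|,\ \max\{\theta-\tfrac12,0\}^2\big)$ is not the solution path of a regular problem. At $\theta=1/2$ the earlier points force $a_1>0$ in (1), and then (1) fails for $\tau$ slightly above $1/2$.

EXAMPLE 3. In $E^2$ consider

$$(P_\theta):\quad\inf\,-y\quad\text{subject to}\quad y\le\theta,\quad u^2-1\le\theta .$$

The solution sets are segments which depend on $\theta$ in a Lipschitz way, and their union has positive area. Only condition 5 fails, so uniqueness is needed in Theorem 4 and in the Proposition.

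## 4. CONCLUSION

Theorems 2 and 3, together with the Proposition, show that the extension of stability theory from convex to quasiconvex problems in [1] admits solution paths which no convex regular problem has, under any parametrization. Theorems 2 and 4 identify $\beta=1/2$ as the critical exponent in every dimension $n\ge2$.

Theorem 1 is an inverse maximum theorem. In the theorem of Komiya [4] (see also Cotrina and Fierro [5]) the objective may depend freely on the parameter, and then every continuous path occurs. Here the parameter enters only the right-hand side, which forces condition (1). The closest result on irregular solution paths known to us is that of Bolte and Pauwels [6], who constructed smooth convex functions with a bounded Tikhonov path of infinite length. Convex examples of this kind have volume zero.

Several ideas have earlier sources. Building the data as maxima of supporting pieces goes back to Afriat [7], and the function $h$ in Lemma 2 is of the kind used by Azagra and Ferrera [8]. Arcs of positive area are due to Osgood [9]. Making them separated requires a compression of thin wedges in the spirit of Nikodym [10] and Perron [11]. The set $A$ in Theorem 2 has positive volume and meets each level surface of $g$ at most once, as in Katok's paradoxical foliation [12]; here the surfaces are convex.
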